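# Contrastive Divergence in Two-Sided Markets: Consistency via Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoshino and Pancs (2026) show that contrastive divergence consistently estimates pair-specific network effects in a two-sided market, provided that it simulates sufficiently many best-response steps. We give a short, self-contained proof. Its key observation is that the expected update's inner product with the vector pointing to the true parameter is a relative entropy. No bound on mixing is needed, and two simulated steps always suffice. We maintain that both sides of the market are observed, that the data are i.i.d., and that the iterates are projected onto a compact convex set containing the truth. For any constant learning rate below an explicit bound, the limit points of the averaged iterates approach the truth at the parametric rate.

*Keywords:* two-sided markets, restricted Boltzmann machines, contrastive divergence, relative entropy

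*JEL Classification Numbers:* C13, C45, D85

## 1 Introduction

A platform that sees who logs in together can hope to learn who benefits from whom. Hoshino and Pancs (2026), henceforth HP, turn this hope into an estimator. In their two-sided market, noisy best responses generate a logit distribution over participation profiles. The likelihood is intractable because its denominator sums over all profiles, so HP use Hinton's (2002) contrastive divergence (CD). CD starts at each observed profile, simulates $m$ steps of best-response dynamics under the current parameter guess, and corrects the guess by the difference between observed and simulated moments. HP's main result, their Proposition 2, is that CD is consistent for some finite $m$ that does not grow with the sample.

HP prove this result by verifying the six assumptions of a theorem of Jiang, Wu, Jin and Wong (2018). That theorem treats CD as likelihood ascent with a biased gradient. One bounds the bias by means of a spectral gap, bounds the curvature of the likelihood from below, and then raises $m$ until the curvature outweighs the bias.

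We never compare CD with the likelihood gradient. We ask instead whether the expected update points toward the true parameter. It does, for the following reason. Draw a profile from the true distribution and evolve it under a wrong guess. The inner product of the expected update with the vector from the guess to the truth equals the relative entropy between this experiment and its time reversal. Relative entropy is nonnegative, however short the simulation. Pinsker's inequality turns this sign into a contraction (Lemma 2), and the triangle inequality takes care of the noise (Proposition 1).

The argument also delivers more than HP state. Any $m\ge 2$ works under every revision protocol that they admit, and $m=1$ works under random scanning. The learning rate can be any constant in $(0,4/d)$, where $d$ is the number of parameters and payoffs are measured in units of the noise scale. With $T$ i.i.d. observations, the error is of order $1/\sqrt T$, which removes the logarithm from HP's Remark 2. Beyond elementary facts, we use only three textbook results, each stated where it is needed: Pinsker's inequality, the strong law for bounded martingale differences, and the ergodic theorem for finite Markov chains.

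### Related Literature

The closest results are those of Jiang, Wu, Jin and Wong (2018) and of Glaser, Huang and Gretton (2024), who sharpen the rate. Both papers require $m$ to be large relative to the mixing time. Both cover exponential families on general sample spaces, which we do not. Our proof is shorter for two reasons: the entropy identity replaces their analysis of bias, and the finiteness of the market makes a uniform law of large numbers immediate. From Jiang, Wu, Jin and Wong we keep the projected algorithm and the use of martingales to control time averages. The general plan of tracking the distance to a target comes from stochastic approximation and was brought to CD by Yuille (2005).

Special cases with short simulations are understood. Under one step of random scanning, the expected update is a pseudo-likelihood gradient (Hyvärinen, 2006). Under one block update, it is a composite-likelihood gradient (Asuncion, Liu, Ihler and Smyth, 2010). We do not need the update to be a gradient.

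The entropy identity has familiar antecedents. Hinton (2002) motivates CD by the decline of relative entropy along a Markov chain, a theme that Lyu (2011) develops. The change of measure in Lemma 2 is the one behind the fluctuation relations of Jarzynski (1997) and Crooks (1999), and behind the expression of dissipation as a relative entropy (Kawai, Parrondo and Van den Broeck, 2007). Salazar (2017) interprets CD thermodynamically, and Yair and Michaeli (2021) derive it from the task of telling a chain from its time reversal. Our contribution is to use the identity to prove consistency, a use that we have not seen elsewhere.

## 2 The Model

The model is HP's. There are $n_1$ agents on side 1 and $n_2$ agents on side 2, with $n\equiv n_1+n_2$. A profile $\mathbf x=(\mathbf x_1,\mathbf x_2)\in\{0,1\}^n$ records who participates. The vector $\mathbf b$ collects the standalone benefits, and $W_{ij}$ is the benefit that $i$ and $j$ each obtain when both participate. The scale $\sigma$ of the noise in best responses is known, and we choose units so that $\sigma=1$.

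Stack $(\mathbf W,\mathbf b)$ into $\theta\in\mathbb R^d$, where $d\equiv n+n_1n_2$. Stack the products $x_{1i}x_{2j}$ and the individual actions conformably into $\phi(\mathbf x)\in\{0,1\}^d$, so that $\theta^\top\phi(\mathbf x)=\mathbf b^\top\mathbf x+\mathbf x_1^\top\mathbf W\mathbf x_2$. Define

$$
p_\theta(\mathbf x)\equiv\frac{e^{\theta^\top\phi(\mathbf x)}}{\sum_{\mathbf y}e^{\theta^\top\phi(\mathbf y)}}. \tag{1}
$$

The **best-response dynamics** proceeds in steps. At each step, an irreducible two-state Markov chain, with a fixed initial distribution, picks a side. A subset of that side is then called upon to revise. The subset is drawn from a fixed distribution that includes each of the side's agents with positive probability. The resulting schedule of calls depends neither on the profile nor on $\theta$.

Called agents revise independently. Agent $i$ on side 1, when called, participates with probability

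$$
\frac{1}{1+\exp\left(-b_{1i}-\sum_jW_{ij}x_{2j}\right)}, \tag{2}
$$

and side 2 is symmetric. Two leading protocols are **random scanning**, which calls one uniformly drawn agent per step, and **blocked sampling**, which calls the two entire sides in alternation.

Call $m$ **adequate** if every agent has a positive probability of being called within the first $m$ steps. Every $m\ge2$ is adequate because, whichever side is picked first, the other is picked second with positive probability. In particular, one sweep of blocked sampling through both sides is adequate. Under random scanning, so is $m=1$.

Let $Q_\theta(\mathbf x,\mathbf y)$ be the probability that $m$ steps under $\theta$ lead from $\mathbf x$ to $\mathbf y$. Lemma 1, whose routine proof is in Appendix A.1, is all that we need to know about the dynamics.

**Lemma 1.** *Let $m$ be adequate. For every $\theta$:*

*(a) $\sum_{\mathbf x}p_\theta(\mathbf x)Q_\theta(\mathbf x,\mathbf y)=p_\theta(\mathbf y)$ for all $\mathbf y$.*

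*(b) $Q_\theta(\mathbf x,\mathbf y)$ is continuous in $\theta$, and it is positive whenever $\mathbf x$ and $\mathbf y$ differ in exactly one agent's action.*

Part (b) makes $Q_\theta$ irreducible, so $p_\theta$ is its only stationary distribution. This distribution is HP's stochastic best-response equilibrium.

## 3 Learning the Parameters

The true parameter $\theta_\star$ lies in a known compact convex set $\Theta\subset\mathbb R^d$. The data $\mathbf x(1),\dots,\mathbf x(T)$ are i.i.d. draws from $p_\star\equiv p_{\theta_\star}$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.1 Contrastive Divergence

CD-$m$ starts from any guess $\theta^{[0]}\in\Theta$. At iteration $k$, it runs $m$ steps of the dynamics under $\theta^{[k]}$ from each observation $\mathbf x(t)$ and arrives at a profile $\mathbf y^{[k]}(t)$. Each run restarts the protocol and uses fresh, independent randomness. The guess is then updated by

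$$
\theta^{[k+1]}=\Pi\left(\theta^{[k]}+\eta\Delta^{[k]}\right),\qquad
\Delta^{[k]}\equiv\frac1T\sum_{t=1}^T\left[\phi(\mathbf x(t))-\phi\left(\mathbf y^{[k]}(t)\right)\right], \tag{3}
$$

where $\eta$ is the learning rate and $\Pi$ is the Euclidean projection onto $\Theta$. The estimate after $K$ iterations is $\bar\theta_K\equiv\frac1K\sum_{k=1}^K\theta^{[k]}$.

**Proposition 1** (Consistency)**.** *Fix an adequate $m$ (for instance, $m=2$) and a learning rate $\eta\in(0,4/d)$. There is a constant $C$, independent of $T$ and of the initial guess, such that, for every $T$,*

$$
\mathbb E\left[\limsup_{K\to\infty}\left\|\bar\theta_K-\theta_\star\right\|\right]\le\frac{C}{\sqrt T}.
$$

*Hence, the limit points of $\bar\theta_K$ converge in probability to $\theta_\star$ as $T\to\infty$. Moreover, if $\Theta$ is a box (a product of intervals), then $\lim_{K\to\infty}\bar\theta_K$ exists almost surely.*

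Proposition 1 contains HP's Proposition 2. HP leave the projection and the learning rate implicit. The theorem that they invoke concerns the update (3) with a sufficiently small constant $\eta$, and its conclusion, like our first one, is about limit points. The "moreover" part justifies writing a limit, as HP do. We prove existence of the limit only for boxes, but any compact parameter set can be enlarged to a box.

### 3.2 The Expected Update Contracts toward the Truth

With unlimited data, the update direction at a guess $\theta$ would be

$$
h(\theta)\equiv\sum_{\mathbf x,\mathbf y}p_\star(\mathbf x)Q_\theta(\mathbf x,\mathbf y)\left[\phi(\mathbf x)-\phi(\mathbf y)\right].
$$

**Lemma 2** (Contraction)**.** *For $m$ and $\eta$ as in Proposition 1, there is a $\rho\in(0,1)$ such that*

$$
\|\theta+\eta h(\theta)-\theta_\star\|\le\rho\,\|\theta-\theta_\star\|\qquad\text{for all }\theta\in\Theta.
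$$

*Proof.* Fix $\theta\in\Theta$, and let $u\equiv\theta-\theta_\star$. On pairs of profiles, define

$$
A_\theta(\mathbf x,\mathbf y)\equiv p_\star(\mathbf x)Q_\theta(\mathbf x,\mathbf y),\qquad
Z(\mathbf x,\mathbf y)\equiv u^\top\left[\phi(\mathbf y)-\phi(\mathbf x)\right],\qquad
B_\theta\equiv A_\theta\,e^{-Z}.
$$

Because $p_\theta/p_\star$ is proportional to $e^{u^\top\phi}$, Lemma 1(a) gives

$$
\sum_{\mathbf x}B_\theta(\mathbf x,\mathbf y)=\sum_{\mathbf x}p_\theta(\mathbf x)Q_\theta(\mathbf x,\mathbf y)\,\frac{p_\star(\mathbf y)}{p_\theta(\mathbf y)}=p_\star(\mathbf y). \tag{4}
$$

Thus $B_\theta$, like $A_\theta$, is a probability distribution. Let

$$
\tau\equiv\max_E|A_\theta(E)-B_\theta(E)|=\tfrac12\sum|A_\theta-B_\theta|
$$

be their total variation distance, where $E$ ranges over sets of pairs. We compare three quantities with $\tau$.

*The update's direction.* Pinsker's inequality (Cover and Thomas, 2006, Lemma 11.6.1) says that the relative entropy of two distributions, in natural logarithms, is at least twice their squared total variation distance. Summing over the common support of $A_\theta$ and $B_\theta$,

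$$
-u^\top h(\theta)=\sum A_\theta Z=\sum A_\theta\log\frac{A_\theta}{B_\theta}\ge2\tau^2. \tag{5}
$$

*The update's length.* The law of $\mathbf x$ under $A_\theta$ is $p_\star$. By (4), so is the law of $\mathbf y$ under $B_\theta$. The $\ell$-th coordinate of $h(\theta)$ is therefore $B_\theta(E_\ell)-A_\theta(E_\ell)$, where $E_\ell\equiv\{(\mathbf x,\mathbf y):\phi_\ell(\mathbf y)=1\}$. Hence

$$
\|h(\theta)\|^2\le d\,\tau^2. \tag{6}
$$

*The guess's error.* For unit vectors $v$, the function

$$
(\theta,v)\mapsto\sum_{\mathbf x,\mathbf y}A_\theta(\mathbf x,\mathbf y)\left|v^\top\left[\phi(\mathbf y)-\phi(\mathbf x)\right]\right|
$$

is continuous and positive. Indeed, if it vanished, then, by Lemma 1(b), no change in a single action would alter $v^\top\phi$. We would then have $v^\top\phi(\mathbf x)=v^\top\phi(\mathbf 0)=0$ for all $\mathbf x$, and the profiles with one or two participants would force $v=0$.

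By compactness, this function has a minimum $c_0>0$ over $\theta\in\Theta$ and $\|v\|=1$. Also, $|Z|\le M\equiv\sqrt d\,\operatorname{diam}\Theta$, so $|1-e^{-Z}|\ge e^{-M}|Z|$. Therefore

$$
\tau=\tfrac12\sum A_\theta\left|1-e^{-Z}\right|\ge\tfrac12e^{-M}\sum A_\theta|Z|\ge c\|u\|,\qquad\text{where }c\equiv\tfrac12e^{-M}c_0. \tag{7}
$$

Expanding the square and using (5), (6), and then (7),

$$
\|u+\eta h(\theta)\|^2\le\|u\|^2-\eta(4-\eta d)\,\tau^2\le\left[1-\eta(4-\eta d)c^2\right]\|u\|^2 .
$$

The bracket is less than 1 and does not depend on $\theta$. ∎

When $Q_\theta$ is reversible, $B_\theta(\mathbf x,\mathbf y)=A_\theta(\mathbf y,\mathbf x)$, which is the time reversal mentioned in the Introduction. The proof does not assume reversibility, and so it covers blocked sampling.

### 3.3 Proof of Proposition 1

The actual update differs from $h$ because of sampling error in the data and randomness in the simulation. Let $\mathbb E_k$ denote the expectation conditional on the data and on everything that precedes iteration $k$'s simulation.

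*Sampling error.* Let $\hat p$ be the empirical distribution of the data, and let $\varepsilon_T\equiv\sum_{\mathbf x}|\hat p(\mathbf x)-p_\star(\mathbf x)|$. The vector $\mathbb E_k\Delta^{[k]}$ is given by the formula for $h(\theta^{[k]})$ with $\hat p$ in place of $p_\star$. Because $\|\phi(\mathbf x)-\phi(\mathbf y)\|\le\sqrt d$,

$$
\left\|\mathbb E_k\Delta^{[k]}-h\left(\theta^{[k]}\right)\right\|\le\sqrt d\,\varepsilon_T .
$$

*Simulation error.* Let $\xi_k\equiv\|\Delta^{[k]}-\mathbb E_k\Delta^{[k]}\|$, which is at most $\sqrt d$. Conditionally, each coordinate of $\Delta^{[k]}$ is a constant minus an average of $T$ independent binary variables, so its variance is at most $1/(4T)$. Hence $\mathbb E_k\xi_k\le\sqrt{d/(4T)}$. Averages of uniformly bounded martingale differences converge to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). Applying this strong law to $\xi_k-\mathbb E_k\xi_k$ gives

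$$
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\xi_k\le\sqrt{\frac d{4T}}\qquad\text{almost surely.}
$$

*The recursion.* Let $r_k\equiv\|\theta^{[k]}-\theta_\star\|$. Projection onto the convex set $\Theta$ does not increase the distance to $\theta_\star\in\Theta$. By Lemma 2 and the triangle inequality,

$$
r_{k+1}\le\rho\,r_k+\eta\left(\sqrt d\,\varepsilon_T+\xi_k\right). \tag{8}
$$

Summing over $k=0,\dots,K-1$ and rearranging,

$$
(1-\rho)\sum_{k=1}^Kr_k\le r_0+\eta\sum_{k=0}^{K-1}\left(\sqrt d\,\varepsilon_T+\xi_k\right).
$$

Because $\|\bar\theta_K-\theta_\star\|\le\frac1K\sum_{k=1}^Kr_k$, it follows that, almost surely,

$$
\limsup_{K\to\infty}\left\|\bar\theta_K-\theta_\star\right\|\le\frac{\eta\sqrt d}{1-\rho}\left(\varepsilon_T+\frac1{2\sqrt T}\right). \tag{9}
$$

Finally, each $\hat p(\mathbf x)$ has mean $p_\star(\mathbf x)$ and variance at most $p_\star(\mathbf x)/T$. By the Cauchy–Schwarz inequality,

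$$
\mathbb E\,\varepsilon_T\le\sum_{\mathbf x}\sqrt{p_\star(\mathbf x)/T}\le 2^{n/2}/\sqrt T.
$$

Taking expectations in (9) proves the bound with $C=\eta\sqrt d\,(2^{n/2}+\tfrac12)/(1-\rho)$. Markov's inequality yields convergence in probability. The "moreover" part is verified in Appendix A.2. ∎

*Remark 1.* Averaging is dispensable. Taking expectations in (8) and iterating gives $\mathbb E\,r_K\le\rho^K\operatorname{diam}\Theta+C/\sqrt T$. The last iterate thus attains the parametric rate after a number of iterations of order $\log T$.

*Remark 2.* Adequacy cannot be dropped. If some agent is never called, then the coordinate of $\Delta^{[k]}$ for that agent's standalone benefit is always zero. When $\Theta$ is a box, the estimate of that benefit never leaves its initial value.

*Remark 3.* All our statements hold the market fixed. The constant $C$ is at least exponential in $n$, so the proof says nothing about how well CD scales with the size of the market.

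## 4 Extensions

### 4.1 General Binary-Action Games

HP also consider games in which any two agents may interact, with the potential $\frac12\mathbf x^\top\Omega\mathbf x$ for a symmetric matrix $\Omega$, and with revisions made by random scanning. Let $\phi$ stack the actions $x_i$ and the products $x_ix_j$ for $i<j$. Let $\theta$ stack the corresponding coefficients $\frac12\Omega_{ii}$ and $\Omega_{ij}$, so that $d=n(n+1)/2$.

The proof of Lemma 1 uses the two-sided structure only to deal with simultaneous revisions, which random scanning rules out. Section 3 does not use that structure at all. Proposition 1 therefore holds for these games, for every $m\ge1$.

### 4.2 Serially Dependent Data

Inequality (9) holds for every dataset. The observations' independence was used only to bound $\mathbb E\,\varepsilon_T$. CD therefore remains consistent whenever the empirical frequencies converge in probability to $p_\star$. For example, the data may be the successive profiles of a single run of random scanning under $\theta_\star$, because these form a finite irreducible Markov chain with the stationary distribution $p_\star$.

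## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

(a) By (1), the probability in (2) is the conditional probability under $p_\theta$ that the agent participates, given everyone else's actions. Redrawing one coordinate from its conditional distribution preserves the joint distribution, so a single revision preserves $p_\theta$.

Agents called at the same step are on the same side and do not enter each other's probabilities (2). Their simultaneous revisions therefore have the same law as revisions made one at a time. It follows that every fixed schedule of calls preserves $p_\theta$. So does $Q_\theta$, which is a mixture over schedules with weights that do not depend on the profile.

(b) Each entry of $Q_\theta$ is a polynomial in probabilities of the form (2), and so is continuous in $\theta$. Suppose that $\mathbf x$ and $\mathbf y$ differ in exactly one agent's action. By adequacy, some schedule of positive probability calls that agent. All probabilities of the form (2) lie strictly between 0 and 1. Hence, with positive probability, that agent switches when first called and every other revision leaves the profile unchanged. This event leads from $\mathbf x$ to $\mathbf y$. ∎

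### A.2 Proof of the "Moreover" Part of Proposition 1

Let $\Theta=\prod_{\ell=1}^d[\alpha_\ell,\beta_\ell]$, and condition on the data and the initial guess. The projection $\Pi$ clips each coordinate to its interval, and each coordinate of $\eta\Delta^{[k]}$ is an integer multiple of $\eta/T$. The $\ell$-th coordinate of every iterate therefore belongs to the finite set

$$
\left(\left\{\theta^{[0]}_\ell,\alpha_\ell,\beta_\ell\right\}+\tfrac\eta T\,\mathbb Z\right)\cap[\alpha_\ell,\beta_\ell].
$$

The iterates thus form a time-homogeneous Markov chain with finitely many states. Such a chain almost surely enters a closed communicating class. Within that class, the time average of any function of the state converges almost surely, by the ergodic theorem (Norris, 1997, Theorem 1.10.2). In particular, $\bar\theta_K$ converges. ∎
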